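# Signature SDEs: Hidden States and Fixed-Order Universality in Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear signature SDE of order $q$ is an equation in $\mathbb R^m$ whose drift and diffusion are linear in the iterated integrals, up to level $q$, of time and the solution. Approximation results for such models usually let $q$ grow with the required accuracy. We show that this is unnecessary when $m\ge2$. Fix a time interval and consider continuous processes started at zero, with the uniform norm on paths. Equations of order 24 (order 63 if $m=2$) with additive noise approximate, in probability, every process adapted to their $m$-dimensional driving Brownian motion. If $m\ge14$, equations of order **two**, driven by sufficiently many Brownian motions, approximate every process in law. At three times these orders, and with multiplicative noise, the approximating solutions can be chosen bounded and non-explosive. In contrast, no order suffices when $m=1$, and order one never suffices. The proof shows that small, fast loops of the solution can store and update hidden variables in its own iterated integrals. The coefficients of the approximating equations diverge in general. One consequence is that these finite-dimensional models admit no nontrivial goodness-of-fit test from noisy discrete observations.

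## 1. Introduction

Many random systems have memory and are modeled by path-dependent stochastic differential equations (SDEs)

$$dX_t=a(X_{[0,t]})\,dt+b(X_{[0,t]})\,dW_t. \tag{1.1}$$

To fit such an equation to data, one needs a finite-dimensional family of coefficients. *Linear signature SDEs* [5] provide one:

$$dY_t=A_\theta(\mathbf Y_t)\,dt+B_\theta(\mathbf Y_t)\circ dW_t,\qquad Y_0=0\in\mathbb R^m. \tag{1.2}$$

Here $\mathbf Y_t$ collects the iterated integrals of $(s,Y_s)_{s\le t}$. The coefficients are linear in the integrals of length at most $q$, and we call $q$ the *order*.

Semnani, Guan, Robeva and Lee [13] estimate $\theta$ by matching expected signatures. Their broader aim is an estimation framework for arbitrary path-dependent processes. This raises the question of which processes (1.2) can reproduce.

The usual argument approximates the *coefficients* of (1.1) by linear functionals of the signature, which requires $q\to\infty$. This is the sense of universality in [5, 13]. Carrondo, Cuchiero, Hager and Harang [3] prove convergence of the *solutions* for equations with Lipschitz controls, using growing truncation levels and a nonlinear readout. They note that a stochastic counterpart had not been established, and announce work on it. Ceylan and Prömel [4] approximate adapted processes by functionals, again of growing level, of the signature of the driving Brownian motion. For neural SDEs [9], the size of the network grows instead.

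In this article we show that for $m\ge2$ a single finite-dimensional family (1.2) approximates every continuous process started at zero. The following example explains why this is possible. Let

$$dY^1=-\lambda Y^1dt+\varepsilon\sqrt\lambda\,dW,\qquad dY^2=-2\lambda Y^2dt+\varepsilon\sqrt\lambda\,s\,dW .$$

The process $Y$ has size $\varepsilon$, but in equilibrium $\int Y^1\circ dY^2$ has mean growth rate $-\varepsilon^2\lambda s/6$. Thus the coefficient $s$ controls a signature coordinate while hardly moving the path. In (1.2), $s$ may itself depend on that coordinate, so the equation can both read and write it.

**Hidden States in the Signature.** The introduction of [13] recalls that hiding a coordinate of a Markov process creates path dependence. Our first result goes in the opposite direction. It is proved in Theorem 3.2.

**Theorem 1.1 (Informal).** *Let $m\ge2$. The first $m$ coordinates of a non-explosive polynomial ODE, started at zero and having at most $m$ Brownian inputs, are a limit of linear signature SDEs in $\mathbb R^m$. The order depends only on $m$ and on the dimension and degree of the ODE. For a quadratic ODE without inputs and of dimension at most $\binom m2$, order two suffices.*

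The construction starts from the non-identifiability example in [13, Section 7], where one coordinate of the solution equals a signature functional of the others. We use a strong restoring drift to impose such a relation approximately, and we use the fluctuations around it to drive the signature.

That fast oscillations generate iterated integrals is well known in control theory [15] and for physical Brownian motion [6]. Our averaging argument is the corrector method of [10]. The new step is to feed these integrals back into the equation that generates them, with no auxiliary state.

**Universality at a Fixed Order.** Our main result is proved in Theorem 4.4.

**Theorem 1.2 (Informal).** *Fix a time interval. Consider continuous $\mathbb R^m$-valued processes started at zero, with the uniform norm on paths.*

1. *Let $m\ge2$, and let $W$ be $m$-dimensional. Every process adapted to $W$ is a limit in probability of solutions of (1.2) with additive noise and order 24, or order 63 if $m=2$.*
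2. *Let $m\ge14$. Every process is a limit in law of solutions of (1.2) of order two, driven by a number of Brownian motions that depends only on $m$.*

Part (1) covers every strong solution of (1.1) driven by $W$ and started at zero, with no regularity assumption on the coefficients. It also covers processes that are not semimartingales. The approximating equations may explode, with probability tending to zero, and tripling the order removes explosion altogether.

Deterministic universal differential equations go back to Rubel [12], Boshernitzan [1], and Bournez and Pouly [2]. They rely on auxiliary variables or higher derivatives of the solution, which (1.2) does not have. Theorem 1.1 supplies these variables.

**Non-universality.** The last result, proved in Theorem 5.1 and Corollary 5.3, shows that order two is optimal and that the restriction $m\ge2$ is necessary.

**Theorem 1.3 (Informal).** *If $m=1$ or $q=1$, a nondegenerate Itô process is a limit in law of equations of order $q$ only if it already has the law of such an equation. The same holds for all $m$ and $q$ if the signatures up to level $q$ are also required to converge.*

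These results decide universality for all but finitely many pairs $(m,q)$. We have not optimized the constants 14, 24 and 63, and we prove no rate in Theorem 1.2.

Section 2 contains preliminaries. Sections 3, 4 and 5 prove the three theorems, and Section 4.3 gives the consequence for testing. Notation is collected in Appendix A, and the lemmas are proved in Appendix B.

## 2. Preliminaries

Fix $T>0$. Let $C_0$ be the space of continuous paths $[0,T]\to\mathbb R^m$ starting at zero, with the uniform norm $\|\cdot\|$. Let $W$ be an $n$-dimensional Brownian motion, and write $W^{[r]}=(W^1,\dots,W^r)$. A process is *adapted to $W^{[r]}$* if it is adapted to the augmented filtration of $W^{[r]}$.

### 2.1. Signature Functionals

Let $Y$ be a continuous semimartingale in $\mathbb R^m$ with $Y_0=0$, and put $Y^0_t=t$. For words $I$ in the letters $0,\dots,m$, its signature is defined by

$$\mathbf Y^\emptyset_t=1,\qquad \mathbf Y^{Ii}_t=\int_0^t\mathbf Y^I_s\circ dY^i_s .$$

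A *functional of order $q$* is a process $\langle\nu,\mathbf Y\rangle=\sum_{|I|\le q}\nu^I\mathbf Y^I$ with constant coefficients $\nu^I$.

We count orders with two rules. By the shuffle identity, a product of functionals of orders $q_1$ and $q_2$ is a functional of order $q_1+q_2$. Integration against $dt$ or $\circ\,dY^i$ raises the order by one.

### 2.2. Signature SDEs

**Definition 2.1.** A *linear signature SDE of order $q\ge1$* is an equation

$$dY^i=\langle\theta_{i,0},\mathbf Y\rangle\,dt+\sum_{j=1}^n\langle\theta_{i,j},\mathbf Y\rangle\circ dW^j,\qquad Y^i_0=0,\quad 1\le i\le m,$$

whose coefficients are functionals of order $q$. The finite-dimensional space of parameters $\theta$ is denoted by $\Theta(m,n,q)$.

The truncated signature $S^\theta=(\mathbf Y^I)_{|I|\le q}$ satisfies an ordinary SDE whose coefficients are polynomial in the state and in $\theta$. Hence there is a unique strong solution $Y^\theta$ up to an explosion time $\tau^\theta$.

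We use the standard continuity of solutions in their coefficients [11, Chapter V], localized by a cutoff:

**(S)** Suppose $\theta_j\to\theta$, and let $\sigma_R=T\wedge\inf\{t:|S^\theta_t|\ge R\}$. Then $\mathbb P(\tau^{\theta_j}\le\sigma_R)\to0$, and $S^{\theta_j}\to S^\theta$ uniformly on $[0,\sigma_R]$ in probability.

On $\{\tau^\theta\le T\}$ we regard $Y^\theta$ and $S^\theta$ as an isolated point at infinite distance from every path. Convergence to a continuous process, in probability or in law, therefore includes the assertion that the explosion probability tends to zero.

**Definition 2.2.** The pair $(m,q)$ is *universal* if, for some $n$, every Borel probability measure on $C_0$ is the limit in law of a sequence $Y^{\theta_j}$ with $\theta_j\in\Theta(m,n,q)$.

Call $\theta$ *confined* if, almost surely, $Y^\theta$ never explodes and is bounded by a deterministic constant.

**Lemma 2.3.** *For each $\theta\in\Theta(m,n,q)$ there are confined parameters $\theta_R\in\Theta(m,n,3q)$ such that, as $R\to\infty$, $\|Y^{\theta_R}-Y^\theta\|\to0$ in probability on $\{\tau^\theta>T\}$.*

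## 3. Hidden States in the Signature

### 3.1. Latent Systems

**Definition 3.1.** A *latent system* of dimension $d\ge m$ and degree $D\ge1$, with $r\ge0$ inputs, is an equation

$$\dot z_t=f(z_t,W^{[r]}_t),\qquad z_0=0\in\mathbb R^d,$$

where $f$ is a polynomial of degree at most $D$ and the solution almost surely exists on $[0,T]$. Its *output* is $\pi z=(z^1,\dots,z^m)$.

Put $h=3$ if $m=2$, and $h=2$ if $m\ge3$. Define

$$d_{m,k}=m\binom{m+k}{m}-\binom{m+k+1}{m}+1 .$$

**Theorem 3.2.** *Let $m\ge2$, and let $z$ be a latent system with $r\le m$ inputs. In each of the following cases there are parameters $\theta(\ell)$, whose entries are Laurent polynomials in $\ell$, such that*

$$\mathbb P\big(\|Y^{\theta(\ell)}-\pi z\|>\ell^{-1/2}\big)\longrightarrow0\qquad(\ell\to\infty). \tag{3.1}$$

1. *If $k\ge h$ and $d\le d_{m,k}$, one can take $\theta(\ell)\in\Theta(m,m,q)$ with $q=D(k+1)+h(2k-1)$. The diffusion matrix is a constant multiple of the identity.*
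2. *If $D=2$, $d\le\binom{m-r}2$, and $f^1,\dots,f^r$ are affine, one can take $\theta(\ell)\in\Theta(m,n,2)$ with $n=r+d(d+r+1)$.*

Both constructions depend on numbers $\ell\ge1$ and $\eta\in(0,1]$. They use three vectors of signature functionals, all starting at zero:

- *registers* $x\in\mathbb R^d$, which follow $z$;
- a copy $w\in\mathbb R^r$ of the input;
- a fast variable $u$, which measures the deviation of $Y$ from $\pi x$.

The triple $(u,x,w)$ solves an autonomous SDE with polynomial coefficients, and $Y$ is a linear function of it. In particular, the signature SDE cannot explode while the triple stays bounded.

We write $O(\eta^j)$ for $\eta^j$ times a fixed polynomial in $(u,x,w,\ell,\eta)$, possibly vector- or matrix-valued. We write $Z\approx Z'$ if, before explosion,

$$Z_t-Z'_t=E_t-E_0+\int_0^tE'_s\,ds+\int_0^tE''_s\,dW_s\qquad\text{with }E,E',E''=O(\eta).$$

This relation is preserved under sums and under multiplication by $\ell$ or $\eta$.

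**Lemma 3.3.** *In this setting, suppose that:*

*(a) $|Y-\pi x|\le(|u|+|w|)/\ell$;*

*(b) for constants $\mu_i>0$ and polynomials $\sigma_i$ that do not depend on $\ell$ or $\eta$,*

$$du^i=\eta^{-6}\big(-\mu_iu^i+O(\eta)\big)dt+\eta^{-3}\big(\sigma_i(x,w)+O(\eta)\big)dW;$$

*(c) $x\approx\int_0^\cdot f(x,w)\,ds$ and $w\approx W^{[r]}$.*

*Then (3.1) holds for $\eta=\ell^{-M}$, where $M$ is a sufficiently large fixed integer.*

The parameters constructed below are Laurent polynomials in $\ell$ and $\eta$. It therefore suffices to verify (a)–(c).

### 3.2. The Construction with Additive Noise

*Proof of Theorem 3.2(1).* By adding unused inputs and constant coordinates, we may assume $r=m$ and $d=d_{m,k}$.

**Step 1: the vector fields.** Let $U$ be a standard Gaussian vector in $\mathbb R^m$. Give the polynomial vector fields of degree at most $k$ the inner product $\mathbb E[\omega(U)\cdot\omega'(U)]$. Gaussian integration by parts shows that the orthogonal complement of the gradient fields is

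$$\mathcal V_k=\{\omega:\ \deg\omega\le k,\ \ \operatorname{div}\omega(u)=u\cdot\omega(u)\}.$$

Its dimension is $d_{m,k}$. Its elements have Gaussian mean zero, because constant fields are gradients.

Choose an orthonormal basis $\omega_1,\dots,\omega_d$ adapted to $\mathcal V_1\subset\dots\subset\mathcal V_k$. Since $d_{m,1}=\binom m2$ and $d_{2,2}=3$, the first $m$ basis elements have degree at most $h-1$.

For $c\in\mathbb R^m$, decompose

$$\omega_a(c+u)=\sum_b\Gamma_{ab}(c)\,\omega_b(u)+\nabla_u\chi_a(c,u), \tag{3.2}$$

where $\chi_a$ is a polynomial and $\Gamma_{ab}(c)=\mathbb E[\omega_a(c+U)\cdot\omega_b(U)]$. As $\omega_b$ has mean zero, $\Gamma_{ab}$ has degree at most $k-1$. The matrix $\Gamma(c)$ represents translation by $c$ on fields modulo gradients, so $\Gamma(c)\Gamma(-c)=\mathrm{Id}$.

**Step 2: the equation.** Define the functionals

$$x^a=\eta^4\int_0^\cdot\omega_a(\ell Y)\circ d(\ell Y),\qquad c=\ell\,\pi x,\qquad u=\ell Y-c,$$

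$$w=\frac1{\sqrt2}\Big(\eta^3\ell Y+\eta^{-3}\int_0^\cdot u\,ds\Big),\qquad g=\sum_b\big(\Gamma(-c)f(x,w)\big)_b\,\omega_b(u).$$

The functionals $c$ and $u$ have order $h$. The functionals $x$ and $w$ have order $k+1$, since $k\ge h$. Hence $g$ has order $h(k-1)+D(k+1)+hk=q$. Consider the signature SDE

$$\ell\,dY=\eta^{-6}(-u+\eta^2g)\,dt+\sqrt2\,\eta^{-3}dW. \tag{3.3}$$

Let $\mathcal A=\Delta_u-u\cdot\nabla_u$. By (3.2) and the definition of $\mathcal V_k$,

$$\operatorname{div}\omega_a(c+u)-u\cdot\omega_a(c+u)=\mathcal A\chi_a .$$

Converting to Itô form, we obtain

$$
\begin{aligned}
dx^a&=\Big(\eta^{-2}\mathcal A\chi_a+g\cdot\nabla_u\chi_a+\sum_b\Gamma_{ab}(c)\,\omega_b(u)\cdot g\Big)dt+O(\eta)\,dW,\\
dw&=2^{-1/2}\eta^{-1}g\,dt+dW,\\
du&=\eta^{-6}\big(-u+\eta^2g+O(\eta^4)\big)dt+\eta^{-3}\big(\sqrt2\,\mathrm{Id}+O(\eta^4)\big)dW .
\end{aligned}\tag{3.4}
$$

This gives (b). Condition (a) holds by the definition of $u$.

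**Step 3: averaging.** Let $\varphi$ be a polynomial in $(u,x,w,\ell)$. Itô's formula and (3.4) give

$$\eta^4\,d\varphi=\big(\eta^{-2}\mathcal A\varphi+g\cdot\nabla_u\varphi+O(\eta)\big)dt+O(\eta)\,dW .$$

Here the covariation of $u$ and $w$ contributes $O(\eta)$ to the drift, and all other omitted drift terms are $O(\eta^2)$. Thus

$$\int_0^\cdot\big(\eta^{-2}\mathcal A\varphi+g\cdot\nabla_u\varphi\big)ds\approx0. \tag{3.5}$$

Let $\psi$ be a polynomial in $(u,x,w,\ell)$ whose Gaussian mean in $u$ is zero. Expanding in Hermite polynomials, we can write $\psi=\mathcal A\varphi$ with $\varphi$ a polynomial. Multiplying (3.5) by $\eta$ and by $\eta^2$ yields

$$\eta^{-1}\int_0^\cdot\psi\,ds\approx0,\qquad\int_0^\cdot\psi\,ds\approx0. \tag{3.6}$$

The first relation, applied to the components of $g$, gives $w\approx W$.

In the drift of $x^a$, relation (3.5) removes the first two terms. By orthonormality, the Gaussian mean in $u$ of the third term is $(\Gamma(c)\Gamma(-c)f)_a=f^a$. The second relation in (3.6) now gives $x^a\approx\int_0^\cdot f^a(x,w)\,ds$. This proves (c). ∎

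### 3.3. The Construction of Order Two

To reach order two, we place the latent vector field in the diffusion matrix. The covariance is quadratic in that matrix, so it multiplies registers without raising the order.

*Proof of Theorem 3.2(2).* Assign to the indices $a=1,\dots,d$ distinct pairs $(i_a,j_a)$ with $r<i_a<j_a\le m$. Define the functionals of order two

$$x^a=\eta^6\ell^2\,\mathbf Y^{(i_a,j_a)},\qquad w^i=\ell(Y^i-x^i)\ \ (i\le r),\qquad u^i=\ell(Y^i-x^i)\ \ (r<i\le m).$$

Let $y_1,\dots,y_{d+r+1}$ list the entries of $(1,x,w)$. Since $f$ is quadratic, we can write $f^a=\sum_sy_sL^a_s(x,w)$ with each $L^a_s$ affine.

Form a matrix $\sigma(x,w)$ with rows indexed by $r+1,\dots,m$ and columns indexed by pairs $(a,s)$. Writing $(i,j)=(i_a,j_a)$, column $(a,s)$ has entry $y_s$ in row $i$, entry $\frac{2(i+j)}{i-j}L^a_s$ in row $j$, and zeros elsewhere. The pairs are distinct, so $\Sigma=\sigma\sigma^\top$ satisfies

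$$\Sigma_{ij}=\frac{2(i+j)}{i-j}\,f^a\qquad\text{for }(i,j)=(i_a,j_a). \tag{3.7}$$

Let $W'$ consist of the last $d(d+r+1)$ coordinates of $W$, and consider

$$
\begin{aligned}
dY^i&=f^i(x,w)\,dt+\ell^{-1}dW^i,&&i\le r,\\
\ell\,dY^i&=-\eta^{-6}\,i\,u^i\,dt+\eta^{-3}\sigma_i(x,w)\circ dW',&&i>r.
\end{aligned}\tag{3.8}
$$

Every coefficient is affine in $(u,x,w)$, so (3.8) has order two.

The coefficients of $dW'$ in $dx$ and $dw$ are $O(\eta^3)$. The Stratonovich correction in the second line of (3.8) is therefore $O(1)$. For $(i,j)=(i_a,j_a)$, it follows that

$$dx^a=\Big(-j(\ell x^i+u^i)u^j+\tfrac12\Sigma_{ij}+O(\eta^6)\Big)dt+O(\eta^3)\,dW'. \tag{3.9}$$

For every $i>r$ we then have

$$du^i=\eta^{-6}\big(-iu^i+O(\eta^6)\big)dt+\eta^{-3}\big(\sigma_i+O(\eta^6)\big)dW'.$$

This gives (b), and (a) holds by definition.

Let $\mathcal B=-\sum_iiu^i\partial_{u^i}+\frac12\sum_{i,j}\Sigma_{ij}\partial_{u^i}\partial_{u^j}$. For a polynomial $\varphi$ in $(u,x,\ell)$, Itô's formula gives

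$$\eta^6d\varphi=\big(\mathcal B\varphi+O(\eta^3)\big)dt+O(\eta^3)\,dW'.$$

Hence $\int_0^\cdot\mathcal B\varphi\,ds\approx0$. Since $\mathcal Bu^j=-ju^j$ and $\mathcal B(u^iu^j)=-(i+j)u^iu^j+\Sigma_{ij}$, the leading drift in (3.9) equals

$$\mathcal B\Big(\ell x^iu^j+\frac j{i+j}u^iu^j\Big)+\frac{i-j}{2(i+j)}\Sigma_{ij}.$$

By (3.7), $x^a\approx\int_0^\cdot f^a(x,w)\,ds$. Finally, for $i\le r$,

$$w^i-W^i=\ell\Big(\int_0^\cdot f^i(x,w)\,ds-x^i\Big)\approx0 .$$

This proves (c). ∎

## 4. Universality at a Fixed Order

### 4.1. Quadratic Latent Systems of Fixed Dimension

The first step represents an adapted process through a fixed number of functions of one variable. For continuous $P,Q_1,\dots,Q_r:\mathbb R\to\mathbb R$, continuous $H:\mathbb R\to\mathbb R^m$, and a continuous path $v$ in $\mathbb R^r$, put

$$\Psi(P,Q,H;v)_t=\int_0^tH(\xi_s)\,ds,\qquad\xi_t=\int_0^tP(s)\sum_{j=1}^rQ_j(v^j_s)\,ds. \tag{4.1}$$

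The map $\Psi$ is continuous into $C_0$ for locally uniform convergence of $P,Q,H$ and uniform convergence of $v$.

**Lemma 4.1.** *Let $r\ge1$. Every $C_0$-valued process adapted to $W^{[r]}$ is a limit in probability of processes $\Psi(P,Q,H;W^{[r]})$.*

The proof stores a discretized history of the noise in the digits of $\xi$. This kind of encoding is familiar from Kolmogorov's superposition theorem [8].

The second step generates functions of one variable. For $L\in\mathbb N$, let

$$\phi_L(s)=\frac{e^s(\sin\pi Ls-\pi L\cos\pi Ls)}{1+\pi^2L^2},\qquad\text{so that}\quad\phi_L'(s)=e^s\sin\pi Ls .$$

Let $\mathcal G_L$ be the family of functions

$$G(s)=\alpha_0+\alpha_1\int_0^s\cos\big(\Lambda\phi_L(t)\big)\,dt,\qquad\alpha_0,\alpha_1,\Lambda\in\mathbb R .$$

**Lemma 4.2.** *Let $F:\mathbb R\to\mathbb R$ be continuous, and let $R,\varepsilon>0$. For every sufficiently large $L$, some $G\in\mathcal G_L$ satisfies $|F-G|<\varepsilon$ on $[-R,R]$.*

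Dense finite-parameter families of this kind are known; see Boshernitzan [1], and [16] for a related use of irrational windings. We include a proof because we need this particular form.

**Proposition 4.3.** *Let $r\ge1$. Every $C_0$-valued process $X$ adapted to $W^{[r]}$ is a limit in probability of outputs of latent systems with $r$ inputs, degree two and dimension $4m+7r+9$. In these systems $f^1,\dots,f^m$ are affine.*

*Proof.* Let $\widetilde W$ solve $\frac d{dt}\widetilde W=\kappa_0(W^{[r]}-\widetilde W)$ with $\widetilde W_0=0$. It converges uniformly to $W^{[r]}$ as $\kappa_0\to\infty$. By Lemmas 4.1 and 4.2 and the continuity of $\Psi$, we may assume that

$$X=\Psi(P,Q,H;\widetilde W),$$

where $\kappa_0$ is fixed and $P$, all $Q_j$ and all components $H_i$ belong to the same $\mathcal G_L$.

Let $G\in\mathcal G_L$ have parameters $\alpha_0,\alpha_1,\Lambda$. For a real function $v$ and $\kappa>0$, define the *$G$-block with rate $v$* by

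$$\dot a=(1+\mathrm i\pi L)\,va,\qquad\dot p=\kappa(v\operatorname{Im}a-p),\qquad\dot b=\mathrm i\Lambda pb,\qquad\dot y=\alpha_1v\operatorname{Re}b .$$

Here $a,b\in\mathbb C$ and $p,y\in\mathbb R$. The initial value of $(a,p,b,y)$ is $(1,0,e^{\mathrm i\Lambda\phi_L(0)},\alpha_0)$.

Suppose that $\kappa\to\infty$ and that the rates converge in $L^1[0,T]$ to $v$. Put $\xi=\int_0^\cdot v\,ds$. Then $a\to e^{(1+\mathrm i\pi L)\xi}$ uniformly. Convolution with $\kappa e^{-\kappa t}\mathbf 1_{t\ge0}$ is an approximate identity in $L^1$, so $p\to v\,\phi_L'(\xi)$ in $L^1$. Hence $b\to e^{\mathrm i\Lambda\phi_L(\xi)}$ uniformly, and

$$y\longrightarrow G(\xi)\quad\text{uniformly}. \tag{4.2}$$

Write $y_G$ for the last variable of a $G$-block, and assemble the following system.

| Component | Real variables |
|---|---|
| A $P$-block with rate $1$, with $p$ replaced by $\operatorname{Im}a$, so that $y_P(t)=P(t)$ | $5$ |
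| For each $j$, the variable $\widetilde W^j$ and a $Q_j$-block with rate $\kappa_0(W^j-\widetilde W^j)$ | $7r$ |
| $\dot V=\kappa\big(y_P\sum_jy_{Q_j}-V\big)$, with $V_0=0$ | $1$ |
| For each $i$, an $H_i$-block with rate $V$; these blocks share $a$ and $p$ | $3+3m$ |
| $\dot z^i=y_{H_i}$, with $z^i_0=0$, for $i\le m$ | $m$ |

Every right-hand side has degree at most two in the state and $W^{[r]}$. Each equation is affine in its own unknown once the preceding unknowns are given, so the solution exists on $[0,T]$.

Let $\kappa\to\infty$. By (4.2), $y_{Q_j}\to Q_j(\widetilde W^j)$ uniformly. Therefore $V\to P\sum_jQ_j(\widetilde W^j)$ in $L^1$. A second application of (4.2) shows that $(z^1,\dots,z^m)\to X$ uniformly, almost surely.

Listing $z^1,\dots,z^m$ first and subtracting the deterministic initial values puts the system in the form of Definition 3.1. ∎

### 4.2. The Main Theorem

**Theorem 4.4.** *Put $q_2=63$, and $q_m=24$ for $m\ge3$.*

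1. *Let $m\ge2$ and $n=m$. For every $C_0$-valued process $X$ adapted to $W$, there are $\theta_j\in\Theta(m,m,q_m)$ with $\|Y^{\theta_j}-X\|\to0$ in probability. The diffusion matrices are constant multiples of the identity.*
2. *Let $1\le r<m$ and $d=4m+7r+9$, and assume $\binom{m-r}2\ge d$. Put $n=r+d(d+r+1)$. For every $C_0$-valued process $X$ adapted to $W^{[r]}$, there are $\theta_j\in\Theta(m,n,2)$ with $\|Y^{\theta_j}-X\|\to0$ in probability.*
3. *The pair $(m,q)$ is universal if $m\ge2$ and $q\ge q_m$, or if $m\ge14$ and $q\ge2$.*
4. *The approximations in (1)–(3) can be made with confined parameters if the orders are tripled and the diffusion matrix is not required to be constant.*

*Proof.* (1) By Proposition 4.3 with $r=m$, it suffices to approximate outputs of quadratic latent systems of dimension $11m+9$.

For $m=2$ we have $d_{2,8}=36\ge31$. Theorem 3.2(1) with $k=8$ gives order $2\cdot9+3\cdot15=63$.

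For $m\ge3$,

$$d_{m,4}=\frac{4m-5}5\binom{m+4}4+1\ge28m-34\ge11m+9 .$$

Theorem 3.2(1) with $k=4$ gives order $2\cdot5+2\cdot7=24$.

(2) Combine Proposition 4.3 with Theorem 3.2(2).

(3) Let $\mu$ be a law on $C_0$, and let $0<\delta<T$. Since $C_0$ is Polish and $W^1_\delta$ has an atomless law, there is a Borel map $\Phi:\mathbb R\to C_0$ such that $\Phi(W^1_\delta)$ has law $\mu$. The process

$$X^\delta_t=\Phi(W^1_\delta)_{(t-\delta)^+}$$

is continuous and adapted to $W^1$. Its law tends to $\mu$ as $\delta\to0$. Apply (1), or (2) with $r=1$, and take a diagonal sequence. The condition $\binom{m-1}2\ge4m+16$ holds for $m\ge14$.

(4) Apply Lemma 2.3 to each approximating equation. ∎

### 4.3. A Consequence for Inference

Let $\mathcal P$ be the set of laws of confined equations in one of the two finite-dimensional families just obtained. These have order $3q_m$ for $m\ge2$, or order six for $m\ge14$, with $n$ as in Theorem 4.4.

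**Corollary 4.5.** *Suppose that $N$ independent trajectories are observed on a fixed finite time grid, with independent nondegenerate Gaussian errors. If a test rejects with probability at most $\alpha$ under every law in $\mathcal P$, then it rejects with probability at most $\alpha$ under every law on $C_0$. The same holds without observation errors for any randomized test whose rejection probability is continuous on $C_0^N$.*

*Proof.* In both cases, the rejection probability conditional on the trajectories is a bounded continuous function on $C_0^N$. Its integral against $\mu^{\otimes N}$ is weakly continuous in $\mu$, and $\mathcal P$ is weakly dense. ∎

This is compatible with the consistency theorem of [13], which concerns a fixed true parameter and exact signatures. The corollary shows that bounding the order, without bounding the coefficients, imposes no testable restriction on such data.

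## 5. Non-universality in Dimension One and at Order One

A process $S=(S^I)_{|I|\le q}$ satisfies a *linear relation* if there is a nonzero $\nu$ such that, almost surely, $\langle\nu,S_t\rangle=0$ for all $t\in[0,T]$. Such relations underlie the example in [13, Section 7]. We show that parameters can diverge along a convergent sequence of signatures only if the limit satisfies one.

**Theorem 5.1.** *Let $\theta_j\in\Theta(m,n,q)$. Suppose that $S^{\theta_j}$ converges in law, for the uniform norm, to a continuous process $S$ that satisfies no linear relation. Then $(\theta_j)$ is bounded. For every limit point $\theta$, we have $\tau^\theta>T$ almost surely, and $S^\theta$ has the law of $S$.*

*Proof.* Split $\theta=(\theta^A,\theta^B)$ into drift and diffusion parameters. In Itô form,

$$dY=b_\theta(S^\theta)\,dt+B_\theta(S^\theta)\,dW .$$

The correction $b_\theta-A_\theta$ is polynomial in the state and homogeneous of degree two in $\theta^B$.

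Suppose that $c_j=|\theta^A_j|+|\theta^B_j|^2\to\infty$ along a subsequence. Along a further subsequence,

$$\hat\theta_j=\big(\theta_j^A/c_j,\ \theta_j^B/\sqrt{c_j}\big)\longrightarrow\hat\theta\ne0 .$$

For a polynomial $\varphi$ on $\mathbb R^m$, Itô's formula gives

$$\frac{\varphi(Y^{\theta_j}_t)-\varphi(0)}{c_j}=\int_0^t\Big(\nabla\varphi\cdot b_{\hat\theta_j}+\tfrac12\operatorname{tr}\big(\nabla^2\varphi\,B_{\hat\theta_j}B_{\hat\theta_j}^\top\big)\Big)ds+\frac1{\sqrt{c_j}}\int_0^t\nabla\varphi\cdot B_{\hat\theta_j}\,dW,$$

where the integrands are evaluated along $S^{\theta_j}$.

The variables $\|S^{\theta_j}\|$ are bounded in probability. After stopping at a large radius, we see that the left side and the stochastic term tend to zero uniformly in probability. By the continuous mapping theorem, almost surely

$$\nabla\varphi\cdot b_{\hat\theta}+\tfrac12\operatorname{tr}\big(\nabla^2\varphi\,B_{\hat\theta}B_{\hat\theta}^\top\big)=0\qquad\text{along }S .$$

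Taking $\varphi(y)=y^i$ and then $\varphi(y)=|y|^2$ gives $b_{\hat\theta}(S)\equiv0$ and $B_{\hat\theta}(S)\equiv0$.

Since $S$ satisfies no linear relation, $\hat\theta^B=0$. Then $b_{\hat\theta}=A_{\hat\theta}$, so $\hat\theta^A=0$ as well. This contradicts $\hat\theta\ne0$, and hence $(\theta_j)$ is bounded.

Now let $\theta_j\to\theta$ along a subsequence. By (S), the probability that $|S^\theta|$ reaches $R$ by time $T$ is at most $\limsup_j\mathbb P(\|S^{\theta_j}\|\ge R-1)$. This tends to zero as $R\to\infty$. Thus $\tau^\theta>T$ almost surely, and (S) gives $S^{\theta_j}\to S^\theta$ in probability. ∎

An Itô process $dX=b\,dt+\sigma\,dW$ with $X_0=0$ is *nondegenerate* if $\sigma\sigma^\top$ is invertible $dt\otimes\mathbb P$-almost everywhere.

**Lemma 5.2.**

1. *The truncated signature of a nondegenerate Itô process satisfies no linear relation. If a functional of such a process is a deterministic smooth function of $t$, then that function is a polynomial.*
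2. *If $m=1$ or $q=1$, the level-$q$ truncated signature of a continuous semimartingale is a fixed continuous function of its path, for the uniform norm.*

**Corollary 5.3.** *Let $m=1$ or $q=1$. If a nondegenerate Itô process $X$ is the limit in law of $Y^{\theta_j}$ with $\theta_j\in\Theta(m,n,q)$, then $X$ has the law of $Y^\theta$ for some $\theta\in\Theta(m,n,q)$. Moreover, $(m,q)$ is not universal.*

*Proof.* By Lemma 5.2, the truncated signatures converge in law to that of $X$, which satisfies no linear relation. Theorem 5.1 gives the first assertion.

For the second, let $X$ be an $m$-dimensional Brownian motion with $\sin t$ added to its first coordinate. Suppose that $Y^\theta$ has the law of $X$. Uniqueness of the semimartingale decomposition in the filtration of $Y^\theta$ gives $b^1_\theta(S^\theta_t)=\cos t$. The left side is a signature functional by the shuffle identity. This contradicts Lemma 5.2(1). ∎

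**Remark 5.4.** For arbitrary $m$ and $q$, the same argument applies if the level-$q$ signatures are assumed to converge to that of $X$. Thus Theorem 4.4 cannot be strengthened to convergence of the signatures up to the order of the equation.

The pairs left undecided are those with $2\le m\le13$ and $2\le q<q_m$. In particular, we do not know the least universal order in the plane.

## Appendix A. Notation and Conventions

| Symbol | Description |
|---|---|
| $m,\ n,\ q$ | dimension of the solution, dimension of the noise, order |
| $Y^\theta,\ S^\theta,\ \tau^\theta$ | solution, truncated signature, explosion time |
| $z,\ d,\ D,\ r$ | latent system, its dimension, degree and number of inputs |
| $x,\ w,\ u$ | registers, copy of the input, fast variable |
| $\ell,\ \eta$ | the loops have size $\ell^{-1}$ and time scale $\eta^6$ |
| $O(\eta^j),\ \approx$ | polynomial error terms, defined in Section 3.1 |
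| $O_{\mathbb P}(a_\ell)$ | a random quantity whose ratio to $a_\ell$ is bounded in probability |

## Appendix B. Proofs of Lemmas

*Proof of Lemma 2.3.* Consider the functional of order $2q$

$$\rho=1-R^{-2}\sum_{|I|<q}\sum_{i=1}^m(\mathbf Y^{Ii})^2 .$$

Multiply every coefficient in Definition 2.1 by $\rho$. This defines $\theta_R\in\Theta(m,n,3q)$, and $\theta_R\to\theta$ in that space. The convergence assertion follows from (S).

For the new equation, the Stratonovich differential of each $\mathbf Y^{Ii}$ with $i\ge1$ contains the factor $\rho$. Hence, before explosion, $d\rho=\rho\circ dZ$ for a continuous semimartingale $Z$ with $Z_0=0$. It follows that $\rho=e^Z>0$.

All coordinates in the sum are therefore bounded by $R$, and $|Y|<R$. The remaining nonconstant coordinates up to level $q$ are time integrals of coordinates of lower level, so they are bounded on bounded time intervals. The Itô coefficients of $Y$ are polynomials in these coordinates. Hence there is no explosion. ∎

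*Proof of Lemma 3.3.* Only finitely many terms $O(\eta)$ occur in (b) and (c). Choose $M$ so that, for $\eta=\ell^{-M}$, each is bounded by $C/\ell$ when $|u|,|x|,|w|\le\ell$.

Fix $R>1$ and let $\ell\ge R$. Let $\tau$ be the first time at which $|u|=\ell^{1/3}$ or $|x|+|w|=R$, or $T$ if that is earlier. By (c) and Doob's inequality,

$$\sup_{t\le\tau}\Big(\Big|x_t-\int_0^tf(x,w)\,ds\Big|+\big|w_t-W^{[r]}_t\big|\Big)=O_{\mathbb P}(1/\ell).$$

Let $\Omega_R=\{\sup_{t\le T}(|z_t|+|W^{[r]}_t|)\le R-1\}$. Since $f$ is Lipschitz on bounded sets, Gronwall's inequality gives

$$\sup_{t\le\tau}\big(|x_t-z_t|+|w_t-W_t^{[r]}|\big)=O_{\mathbb P}(1/\ell)\qquad\text{on }\Omega_R. \tag{B.1}$$

To bound $u$, put $\lambda=\eta^{-6}=\ell^{6M}$. By (b) and variation of constants, for $t\le\tau$,

$$|u^i_t|\le\frac C{\mu_i\ell}+|Z_t|,\qquad Z_t=\sqrt\lambda\int_0^te^{-\mu_i\lambda(t-s)}K_s\,dW_s .$$

Here $|K|\le C_R$, and we set $K=0$ after $\tau$.

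On an interval $[t_0,t_0+1/\lambda]$, the modulus of $Z_t$ is at most that of the martingale

$$\sqrt\lambda\int_0^te^{-\mu_i\lambda(t_0-s)}K_s\,dW_s .$$

Its quadratic variation at time $t_0+1/\lambda$ is at most $C_R^2e^{2\mu_i}/(2\mu_i)$. Apply the Burkholder–Davis–Gundy inequality and sum over intervals covering $[0,T]$. For every $p\ge2$ this gives

$$\mathbb E\|Z\|^p\le C_{p,R}(1+\lambda T).$$

With $p=24M$, we obtain $\sup_{t\le\tau}|u_t|=O_{\mathbb P}(\ell^{1/4})$.

Together with (B.1), this shows that on $\Omega_R$, outside an event of probability tending to zero, neither boundary is reached and $\tau=T$. There, (a) and (B.1) give

$$\|Y-\pi z\|\le(\ell^{1/3}+R)/\ell+O_{\mathbb P}(1/\ell).$$

The upper limit of the probability in (3.1) is thus at most $1-\mathbb P(\Omega_R)$. Let $R\to\infty$. ∎

*Proof of Lemma 4.1.* Let $X$ be the process, and let $t_l=lT2^{-p}$. As $p\to\infty$, $X$ is the uniform limit of its piecewise linear interpolations delayed by one step. We may therefore assume that $X=\int_0^\cdot v_s\,ds$, where $v=v_l$ on $[t_l,t_{l+1})$, $v_0=0$, and $v_l$ is measurable at time $t_l$.

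The points of $2^{-p}\mathbb Z\cap[-p,p]$ cut the line into finitely many intervals. Let $\mathsf q_p:\mathbb R\to\{1,\dots,K\}$ label these intervals. For a fixed dyadic multiple $t$ of $T$, the $\sigma$-fields generated by

$$\mathsf q_p(W^j_{t_i}),\qquad j\le r,\quad0<t_i\le t,$$

increase with $p$. Up to null sets, they generate the history of $W^{[r]}$ until time $t$.

By truncation and martingale convergence, each of the finitely many variables $v_l$ is a limit in probability of functions of the labels available at its time. After refining the grid, we may thus assume that $v_l$ is a function of the labels $\mathsf q_p(W^j_{t_i})$ with $1\le i\le l$ and $j\le r$. Fix this $p$, and write $\mathsf q=\mathsf q_p$.

Put

$$\Xi_l=\sum_{i=1}^l\sum_{j=1}^r(K+1)^{ri+j}\,\mathsf q(W^j_{t_i}),\qquad\Xi_0=0 .$$

The exponents are distinct, and the labels are nonzero digits in base $K+1$. So $\Xi_l$ determines both $l$ and all the labels in the sum. There are finitely many possible values. Hence there is a bounded continuous $H$ with $H(\Xi_l)=v_l$ for every $l$.

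For $0<\delta<t_1$, choose a continuous $P$ supported in the intervals $[t_i,t_i+\delta]$, $1\le i<2^p$, with integral $(K+1)^{ri}$ over the $i$th interval. Choose a continuous $Q_j$ equal to $(K+1)^j\mathsf q$ outside the $\delta$-neighborhood of the jumps of $\mathsf q$.

Almost surely no $W^j_{t_i}$ with $i\ge1$ is a jump point. Hence, with probability tending to one as $\delta\to0$,

$$Q_j(W^j_s)=(K+1)^j\,\mathsf q(W^j_{t_i})\qquad\text{for all }i,\ j\text{ and }s\in[t_i,t_i+\delta].$$

On this event, the process $\xi$ of (4.1) equals $\Xi_l$ on $[t_l+\delta,t_{l+1}]$ for every $l$. Consequently

$$\|\Psi(P,Q,H;W^{[r]})-X\|\le2^{p+1}\delta\sup|H| .$$

Let $\delta\to0$. ∎

*Proof of Lemma 4.2.* We may take $R$ to be an integer. Write $\phi=\phi_L$. For $|j|\le RL$, put $s_j=j/L$ and $J_j=[s_j-\frac1{2L},s_j+\frac1{2L}]$. Given $\delta>0$, take $L$ so large that $F$ oscillates by at most $\delta$ on each $J_j$.

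The only critical point of $\phi$ in $J_j$ is $s_j$, and

$$\phi(s_j)=-\frac{\pi L}{1+\pi^2L^2}\,(-e^{1/L})^j,\qquad\phi''(s_j)=\pi L\,(-e^{1/L})^j .$$

Let $c_j=(2\pi/|\phi''(s_j)|)^{1/2}$ and $c_*=\min_jc_j$. Then $1\le c_j/c_*\le e^R$.

Set $\alpha_1=\delta\sqrt\Lambda/c_*$ and let $\Lambda\to\infty$, with $L$ fixed. By stationary phase [14, Chapter VIII], the increment of $G$ over $J_j$ is

$$\delta\,\frac{c_j}{c_*}\cos\Big(\Lambda\phi(s_j)+(-1)^j\frac\pi4\Big)+o(1). \tag{B.2}$$

We also need to control $G$ inside $J_j$. Van der Corput's lemma [14, Chapter VIII] states that $|\int_Je^{\mathrm i\Lambda\phi}|\le C(\Lambda\beta)^{-1/2}$ on any interval $J$ where $|\phi''|\ge\beta$, with $C$ an absolute constant. Apply it near $s_j$ with $\beta=|\phi''(s_j)|/2$, and integrate by parts on the rest of $J_j$. The oscillation of $G$ on $J_j$ is then at most $C'e^R\delta+o(1)$, with $C'$ absolute.

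Since $e^{1/L}$ is transcendental, the numbers $\phi(s_j)$ are linearly independent over $\mathbb Q$. By Kronecker's theorem [7, Theorem 444], the vector $(\Lambda\phi(s_j))_j$ approaches any prescribed point modulo $2\pi$ along some sequence $\Lambda\to\infty$.

The increments of $F$ over the $J_j$ have modulus at most $\delta$. We can therefore choose this sequence so that all the increments (B.2) converge to those of $F$. Choose $\alpha_0$ so that $F$ and $G$ agree at the left endpoint of the first interval. Then

$$\sup_{[-R,R]}|F-G|\le(C'e^R+1)\delta+o(1),$$

which proves the lemma. ∎

*Proof of Lemma 5.2.* (1) For $\nu$ of order $q$, define $\nu_i$ of order $q-1$ by $\nu_i^I=\nu^{Ii}$. Then

$$Z:=\langle\nu,\mathbf X\rangle=\nu^\emptyset+\sum_{i=0}^m\int_0^\cdot\langle\nu_i,\mathbf X\rangle\circ dX^i .$$

Suppose that $Z$ has finite variation. Nondegeneracy and continuity force $\langle\nu_i,\mathbf X\rangle\equiv0$ for all $i\ge1$, and so $\dot Z=\langle\nu_0,\mathbf X\rangle$.

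If $Z\equiv0$, then $\nu^\emptyset=0$ and every $\langle\nu_i,\mathbf X\rangle$ vanishes. Induction on $q$ gives $\nu=0$.

If $Z$ is deterministic and smooth, then $\dot Z$ is a deterministic smooth functional of order $q-1$. Induction shows that $Z$ is a polynomial.

(2) The case $q=1$ is immediate. For $m=1$, let $\mathcal C$ be the smallest linear space of maps from paths to paths that contains the constant $1$ and is closed under multiplication by $Y$ and integration in time. Its elements are continuous for the uniform norm.

The space $\mathcal C$ is spanned by the maps $(Y)^jZ$, where $(Y)^j$ is the $j$th power of $Y$, $Z_0$ is constant and $\dot Z\in\mathcal C$. The Stratonovich chain rule gives

$$\int_0^t(Y_s)^jZ_s\circ dY_s=\frac1{j+1}\Big((Y_t)^{j+1}Z_t-\int_0^t(Y_s)^{j+1}\dot Z_s\,ds\Big).$$

Thus $\mathcal C$ is also closed under integration against $\circ\,dY$, and it contains every signature coordinate. ∎
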